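\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\let\cite\citet
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\sd}{\mathsf d}
\newcommand{\K}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Near Root-$n$ Gaussian and Bootstrap Coupling of All Order Statistics of a Smooth, Nondegenerate High-Dimensional Sum}
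\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the joint law of all $d$ order statistics of a normalized sum of $n$ independent centered vectors with sub-exponential coordinates, where $d$ may be far larger than $n$. Suppose that the smallest eigenvalue of the covariance matrix is bounded below, and that the summands have Stein kernels that are positive semidefinite or have a controlled negative part. We prove that the sorted sum can be coupled with the sorted Gaussian vector so that all $d$ entries differ by at most $n^{-1/2}$ times a power of $\log(dn)$. The exponent of $n$ is optimal, and the largest eigenvalue is unrestricted. The wild bootstrap with Gaussian or bounded Stein-kernel multipliers attains the same rate. Consequently, simultaneous bands for the top $K$ order statistics have Gaussian and bootstrap approximation error $\sqrt{K/n}$ up to logarithms. Without Stein kernels, under the same tail and eigenvalue conditions, any $m$ ranks couple at rate $\sqrt{m/n}$ and all ranks at rate $n^{-1/3}$, up to logarithms. This also covers the empirical bootstrap and two-point multipliers. An example shows that the simultaneous root-$n$ rate fails without the eigenvalue condition.
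\end{abstract}

\section{Introduction}

The Gaussian approximation of the largest coordinate of a high-dimensional sum, initiated by \cite{CCK2013}, is now understood sharply. Under a lower bound on the eigenvalues of the covariance matrix, rates of order $n^{-1/2}$ up to logarithms were obtained by \cite{FK2021} for sums with Stein kernels, and by \cite{CCKo2023} and \cite{AL2026} for bounded summands. \cite{LM2026} and \cite{CCKK2026} removed the eigenvalue condition, and \cite{HC2026} found the optimal logarithmic factor. \cite{Koike2026} gave second-order expansions under Stein-kernel regularity.

Many procedures read further down the ordered list. Control of the $k$-familywise error rate uses the $k$th largest statistic \citep{RW2007}. The procedure of \cite{BH1995} and higher criticism \citep{DJ2004} use a large number of ranks at once. Much less is known here. \cite{Kozbur2021} proved an anti-concentration bound for Gaussian order statistics. For the $k$th largest coordinate, and without an eigenvalue condition, \cite{Ding2026} obtained a Kolmogorov bound of order
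\[
 k^2\Bigl(\frac{\log^5(dn)}n\Bigr)^{1/4},
\]
which tends to zero only if $k=o(n^{1/8})$. \cite{SF2026} extended Koike's expansions to the $k$th largest coordinate, for one fixed $k$. One can also couple the vectors before sorting them \citep{Zhai2018,CMU2026}. Under coordinatewise moment conditions, however, the error of such a coupling grows as a power of $d$.

This paper approximates all ranks together. We work in the setting of \cite{SF2026}, with sub-exponential coordinates, smallest eigenvalue bounded below and Stein kernels. We add a bound on the negative part of the kernel, which holds for log-concave laws and for their simulation models. We then construct the normalized sum $S_n$ and its Gaussian counterpart $Z$ on one probability space so that, with high probability,
\begin{equation}\label{eq:intro}
 \max_{1\le k\le d}|T_{n,[k]}-T_{Z,[k]}|\le C\,\frac{\log^{C_0}(edn)}{\sqrt n}.
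\end{equation}
Here $T_{n,[k]}$ and $T_{Z,[k]}$ are the $k$th largest coordinates. Thus, after a relabeling of its coordinates, the whole vector is as close to Gaussian as a single sample mean, up to logarithms. The same bound holds for the wild bootstrap with smooth multipliers. It yields the rate $\sqrt{K/n}$, up to logarithms, for simultaneous bands on the top $K$ ranks. So $K$ may grow almost linearly in $n$, and in general it cannot grow faster.

The proof follows the Stein-kernel interpolation of \cite{FK2021}, but it does not bound the Gaussian derivatives entry by entry. We write the main part of the error as the effect of a random velocity acting on the coordinates. The velocity of a single coordinate can be large. However, Gaussian noise makes nearby coordinates exchangeable, so a symmetric statistic responds only to local averages of the velocity. A weighted Lyapunov equation produces a velocity whose local averages are all small.

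We also treat summands without Stein kernels. For them, any $m$ prescribed ranks couple at rate $\sqrt{m/n}$ and all ranks at rate $n^{-1/3}$, up to logarithms. This includes the empirical, Mammen and Rademacher bootstraps, which lie outside the Stein-kernel theory. All our results are of first order, and the logarithmic powers are not optimized. They do not replace the expansions for fixed $k$ or the sharp logarithms known for maxima.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples showing in what sense they are sharp, and Section~\ref{sec:con} concludes. The proofs are in Appendices~\ref{app:A}--\ref{app:C}.

\medskip
\noindent\textbf{Notation.}
Put $[d]=\{1,\dots,d\}$ and $L=\log(edn)$. The ordered coordinates of $y\in\R^d$ are $y_{[1]}\ge\dots\ge y_{[d]}$. For nonempty $\K\subset[d]$, let
\[
 \sd_\K(y,y')=\max_{k\in\K}|y_{[k]}-y'_{[k]}|,\qquad
 \sd(y,y')=\sd_{[d]}(y,y')=\min_{P}\|y-Py'\|_\infty,
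\]
where $P$ runs over permutation matrices. A function on $\R^d$ is symmetric if it is invariant under these matrices. We write $\langle A,B\rangle=\tr(A^\top B)$. The operator, Hilbert--Schmidt and entrywise maximum norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\max}$, and $\preceq$ is the semidefinite order. Probability given the data is denoted by $\Prob^*$.

Positive constants $c,C$ depend only on the fixed parameters $\rho,b_\tau,b_w$ introduced below. The relation $a\lesssim a'$ means $a\le CL^{C_0}a'$ for an absolute constant $C_0$, so it hides logarithmic factors. A quantity is \emph{negligible} if its absolute value is at most $Ce^{-cL^2}$. An event holds \emph{with high probability} if its complement has negligible probability. Two random vectors \emph{couple within $\varepsilon$ on $\K$} if they can be realized on one probability space with $\sd_\K\le\varepsilon$ with high probability. We omit $\K$ when $\K=[d]$.

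\section{Main Results}\label{sec:main}

\subsection{Simultaneous coupling of the order statistics}

For independent centered random vectors $X_1,\dots,X_n$ in $\R^d$, set
\[
 S_n=\frac1{\sqrt n}\sum_{i=1}^nX_i,\qquad \Sigma=\Cov(S_n),\qquad Z\sim N(0,\Sigma).
\]
Fix $\rho\ge1$. We call a covariance matrix $\Sigma$ \emph{regular at scale} $\sigma>0$ if
\[
 \Sigma\succeq(\sigma/\rho)^2I\qquad\text{and}\qquad \max_j\Sigma_{jj}\le\sigma^2 .
\]
To cover alternatives we allow a mean vector $\mu\in\R^d$. Let $R$ be the least number of intervals of length $\sigma$ that cover $\{\mu_1,\dots,\mu_d\}$. Then $R\le1+2\|\mu\|_\infty/\sigma$, and $R=1$ when $\mu=0$.

\begin{assumption}\label{ass:data}
The matrix $\Sigma$ is regular at scale $\sigma$, and $\max_{i,j}\|X_{ij}\|_{\psi_1}\le b$.
\end{assumption}

\begin{remark}
The assumption implies $\sigma\le2\rho b$. The largest eigenvalue may be of order $d$, so equicorrelation and factor models with any number of factors are allowed, provided the idiosyncratic variances are bounded below. Both $b$ and $\sigma$ may depend on $n$.
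\end{remark}

\begin{assumption}\label{ass:kernel}
There are random positive semidefinite matrices $\tau_i^+,\tau_i^-$ such that the triples $(X_i,\tau_i^+,\tau_i^-)$ are independent and
\[
 \E\{X_i^\top\nabla f(X_i)\}=\E\langle\tau_i^+-\tau_i^-,\nabla^2f(X_i)\rangle
\]
for all smooth $f$ with bounded second derivatives. Moreover, for a constant $b_\tau\ge0$,
\[
 \max_{i,j}\|(\tau^\pm_{i,jj})^{1/2}\|_{\psi_1}\le b,\qquad
 \frac1n\sum_{i=1}^n\E\tau_i^-\preceq b_\tau L\,\Sigma .
\]
\end{assumption}

\begin{remark}
The last inequality is not imposed by \cite{Koike2026} or \cite{SF2026}. It is automatic for positive semidefinite kernels. Log-concave laws have such kernels, with the required moments \citep{Fathi2019}.

Gaussian copula models also qualify. Let $X_{ij}=g(G_{ij})$ with $G_i\sim N(0,Q)$ for a correlation matrix $Q\succeq cI$. Here $g$ is a fixed nonconstant centered $C^1$ function with $|g'(t)|\le C(1+|t|)$. Let $G_i'$ be a copy of $G_i$ whose correlation with $G_i$ is drawn uniformly from $[0,1]$, and put $D=\diag\{g'(G_{ij})\}$ and $D'=\diag\{g'(G'_{ij})\}$. The Gaussian covariance identity gives the kernel with $\tau_i^\pm=(D\pm D')Q(D\pm D')/4$. If $a_l$ are the normalized Hermite coefficients of $g$, then
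\[
 \E\tau_i^-\preceq\E(DQD)=\sum_{l\ge1}la_l^2Q^{\circ l},\qquad
 \Sigma=\sum_{l\ge1}a_l^2Q^{\circ l}\succeq cI .
\]
Since $Q^{\circ l}\preceq2I$ for $l\ge CL$, the assumption holds. This includes the gamma-copula designs of \cite{SF2026}.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:kernel}, for every $\mu\in\R^d$ there is a coupling of $S_n$ and $Z$ such that
\[
 \Prob\Bigl\{\max_{1\le k\le d}\bigl|(\mu+S_n)_{[k]}-(\mu+Z)_{[k]}\bigr|
 >CL^{C_0}\,b\sqrt{R/n}\Bigr\}\le Ce^{-cL^2}.
\]
Here $C_0$ is absolute, and $c,C$ depend only on $\rho$ and $b_\tau$.
\end{theorem}

For $\mu=0$ and fixed $b$, Theorem~\ref{thm:main} is \eqref{eq:intro}. One coupling serves every symmetric statistic that is Lipschitz in the maximum norm, including ordered absolute values, spacings and trimmed means. If the coordinates are divided into $s$ classes, such as true and false hypotheses, the relabeling can be required to preserve each class. It suffices to translate the classes far apart, which multiplies $R$ by at most $s$.

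\subsection{Wild bootstrap and simultaneous bands}

Let $\bar X=n^{-1}\sum_iX_i$ and $S_n^*=n^{-1/2}\sum_iw_i(X_i-\bar X)$. The multipliers $w_i$ are i.i.d., independent of the data, with mean zero and variance one.

\begin{assumption}\label{ass:mult}
Either $w_1\sim N(0,1)$, or $|w_1|\le b_w$ and $w_1$ has a Stein kernel with $0\le\tau^w(w_1)\le b_w^2$.
\end{assumption}

\begin{theorem}\label{thm:boot}
Under Assumptions~\ref{ass:data} and~\ref{ass:mult}, the following holds with high probability over the data. For every $\mu$, under $\Prob^*$, the vectors $\mu+S_n^*$ and $\mu+Z$ couple within $\varepsilon\lesssim b\sqrt{R/n}$.
\end{theorem}

Theorem~\ref{thm:boot} needs no Stein kernel for the data. It applies when $d\gg n$, although the bootstrap sum then lies in a subspace of dimension less than $n$.

For $K\in[d]$, let $\mathcal B_K$ be the class of bands $\{y:a_k\le y_{[k]}\le a_k'\text{ for all }k\le K\}$, with endpoints in $[-\infty,\infty]$.

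\begin{corollary}[Bands and coverage]\label{cor:bands}
Under Assumptions~\ref{ass:data}--\ref{ass:mult}, for every $K\in[d]$,
\[
 \sup_{B\in\mathcal B_K}|\Prob(S_n\in B)-\Prob(Z\in B)|\lesssim\frac b\sigma\sqrt{\frac Kn}.
\]
With high probability the same bound holds with $\Prob^*(S_n^*\in B)$ in place of $\Prob(S_n\in B)$. Further, let $\psi(y)=\max_{k\in\K}g_k(y_{[k]})$, where $\K\subset[K]$ and the $g_k$ are deterministic, continuous and strictly increasing. If $\hat c_{1-\alpha}$ is the conditional $(1-\alpha)$-quantile of $\psi(S_n^*)$, then
\[
 \sup_{0<\alpha<1}\bigl|\Prob\{\psi(S_n)>\hat c_{1-\alpha}\}-\alpha\bigr|\lesssim\frac b\sigma\sqrt{\frac Kn}.
\]
\end{corollary}

The statistics $\psi$ include the $K$th largest coordinate, and the one-sided Simes and higher criticism statistics computed from the top $K$ ranks.

\subsection{Sums without Stein kernels}

\begin{theorem}\label{thm:general}
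Under Assumption~\ref{ass:data} alone, for every $\mu$ and every nonempty $\K\subset[d]$, the vectors $\mu+S_n$ and $\mu+Z$ couple on $\K$ within
\[
 \varepsilon\lesssim\min\Bigl\{b\sqrt{\frac{|\K|}n},\ \frac b{\sqrt n}+\Bigl(\frac{b^2\sigma R}n\Bigr)^{1/3}\Bigr\}.
\]
With high probability over the data, the same holds under $\Prob^*$ for $\mu+S_n^*$ and $\mu+Z$. Here $S_n^*$ may be the centered empirical bootstrap sum or any wild bootstrap sum with $|w_1|\le b_w$.
\end{theorem}

The first bound depends on the number of ranks and not on their position. Each single order statistic, including the median when $d\gg n$, therefore couples at the near root-$n$ rate.

\begin{corollary}[One rank]\label{cor:one}
Under Assumption~\ref{ass:data}, for every $k\in[d]$,
\[
 \sup_t|\Prob(T_{n,[k]}\le t)-\Prob(T_{Z,[k]}\le t)|
 +\sup_{0<\alpha<1}|\Prob(T_{n,[k]}>\hat c_{1-\alpha,k})-\alpha|
 \lesssim\frac b\sigma\sqrt{\frac kn}.
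\]
Here $\hat c_{1-\alpha,k}$ is the conditional quantile of $(S_n^*)_{[k]}$ for any bootstrap in Theorem~\ref{thm:boot} or~\ref{thm:general}.
\end{corollary}

\section{Examples}\label{sec:ex}

The first example is the exponential model of \cite{SF2026}. It satisfies Assumptions~\ref{ass:data} and~\ref{ass:kernel} with $\sigma=\rho=1$, an absolute constant $b$, $\tau_i^+=\diag(X_{ij}+1)$ and $\tau_i^-=0$.

\begin{proposition}\label{prop:exp}
Let the variables $X_{ij}+1$ be independent standard exponentials, and let $n$ be large.
\begin{itemize}
\item[(i)] For every $d$, every coupling and every $\varepsilon>0$, we have $\varepsilon+2\Prob\{\sd(S_n,Z)>\varepsilon\}\ge cn^{-1/2}$.
\item[(ii)] If $d=2k-1$, then $|\Prob(T_{n,[k]}\le0)-\Prob(T_{Z,[k]}\le0)|\ge c\min\{1,\sqrt{k/n}\}$.
\end{itemize}
\end{proposition}

Hence \eqref{eq:intro} and the Gaussian approximation bounds in Corollaries~\ref{cor:bands} and~\ref{cor:one} are optimal up to logarithms.

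For the second example let $d\le n$ be a power of two, let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix, and put $\sigma^2=d/(100n)$. Let $X_i=g_i\theta_ih_{I_i}$, where $g_i\sim N(0,1)$, $\theta_i\sim\mathrm{Bernoulli}(\sigma^2)$ and $I_i\sim\mathrm{Unif}[d]$ are independent. Then $\Sigma=\sigma^2I$. Both data assumptions hold with $\rho=1$, $b=2$, $\tau_i^+=\theta_ih_{I_i}h_{I_i}^\top$ and $\tau_i^-=0$.

\begin{proposition}\label{prop:had}
In this model the following statements hold.
\begin{itemize}
\item[(i)] Let $d$ be large and $\mu_j=8j\sigma\sqrt{\log d}$. Every coupling has $\sd(\mu+S_n,\mu+Z)\ge\sigma/2$ with probability at least $1/2$.
\item[(ii)] Let $n$ be large and let $d$ be the largest power of two with $32d\sigma\sqrt{\log d}\le1$. Put $X_i'=X_i+g_i'a$, where $a_j=1+j/d$ and the $g_i'$ are further independent standard normals. Every coupling of the normalized sum $S_n'$ with its Gaussian counterpart $Z'$ has $\sd(S_n',Z')\ge cn^{-1/3}(\log n)^{-1/6}$ with probability at least $1/10$.
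\end{itemize}
\end{proposition}

In (i) we have $R=d$. With $\K=[d]$, the bound of Theorem~\ref{thm:main} and both bounds of Theorem~\ref{thm:general} are of order $\sigma$, so each is attained up to logarithms. In (ii) the observations are centered, have variances in $[1,5]$ and have bounded positive semidefinite Stein kernels. The eigenvalue condition in Theorem~\ref{thm:main} therefore cannot be replaced by a lower bound on the variances. For the maximum, such a replacement is possible by \cite{LM2026} and \cite{CCKK2026}.

\section{Conclusion}\label{sec:con}

Under an eigenvalue lower bound and the stated Stein-kernel condition, all order statistics of a high-dimensional sum can be approximated together at the near root-$n$ rate, by a Gaussian vector or by the wild bootstrap.

Two questions are left open. First, Proposition~\ref{prop:had}(i) uses small variances and nonzero means. For $\mu=0$ and fixed $b/\sigma$, we do not know whether the simultaneous rate without Stein kernels is $n^{-1/2}$ or slower. Second, we do not know whether the lower bound $n^{-1/3}$ of Proposition~\ref{prop:had}(ii) is the correct simultaneous rate under arbitrary covariance.

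\appendix
\numberwithin{equation}{section}
\section*{Appendices}

We may assume that $L$ exceeds any given constant, since otherwise all assertions are trivial. A union of $e^{CL}$ negligible events is negligible. Every lemma holds, with the same $L$, in all dimensions up to $d$. Conditional couplings are chosen measurably \citep{MP1991}, and successive couplings are glued along their common marginals.

If $\xi_i$ are independent and centered with $\|\xi_i\|_\infty\le\kappa$, and $U=\sum_i\xi_i$, then Bernstein's inequality gives, with high probability,
\begin{equation}\label{eq:bern}
 \|U\|_\infty\le C\bigl\{L\max_j(\E U_j^2)^{1/2}+L^2\kappa\bigr\}.\tag{$*$}
\end{equation}

\section{Proofs for sums with Stein kernels}\label{app:A}

\subsection{Relative deviations of random covariance matrices}

For positive semidefinite $A$ and $B$, put $|w|_A=(w^\top Aw)^{1/2}$ and define the metric
\[
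 \delta(A,B)=\sup_{\|w\|_1\le1}\bigl||w|_A-|w|_B\bigr|.
\]
A symmetric matrix $\Delta$ is \emph{$\kappa$-small relative to $\Sigma$} if
\begin{equation}\label{eq:small}
 |w^\top\Delta w|\le\kappa\|w\|_1|w|_\Sigma+\kappa^2\|w\|_1^2\qquad\text{for all }w.
\end{equation}
We use three immediate facts. The parameters $\kappa$ add when matrices are added. If $\delta(A,\Sigma)\le\kappa$, then $A-\Sigma$ is $2\kappa$-small relative to $\Sigma$. If $A\preceq\lambda\Sigma$ with $\lambda\ge1$, then a matrix that is $\kappa$-small relative to $A$ is $\sqrt\lambda\kappa$-small relative to $\Sigma$.

The next lemma is a version of the restricted isometry estimate of \cite{RV2008}, which rests on Maurey's sampling method.

\begin{lemma}\label{lem:chain}
Let $A_1,\dots,A_N$, $N\le2n$, be positive semidefinite with diagonal entries at most $\beta^2$, and put $A=\sum_iA_i$. Let $e\in\R^N$ be random with $\Prob(|v^\top e|>t\|v\|_2)\le2\exp(-t^2/4)$ for all $v$ and $t>0$. Then, for $t\ge L$, with probability at least $1-\exp(-t^2)$ the matrix $\sum_ie_iA_i$ is $CtL^2\beta$-small relative to $A$.
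\end{lemma}

\begin{proof}
Take $\beta=1$ and $\|w\|_1=1$, and put $a_i=|w|_{A_i}\le1$. The vector $w$ is the mean of a random signed basis vector. Let $w_l$ be the average of $4^l$ independent copies. Then $\E|w-w_l|_{A_i}\le2^{-l}$. By the bounded differences inequality and a union bound, some realization satisfies
\[
 \max_i|w-w_l|_{A_i}\le\theta_l:=C\sqrt L\,2^{-l}.
\]
Fix one for each $l\ge0$ and put $a_{l,i}=(|w_l|_{A_i}-\theta_l)_+$. Then $a_{0,i}=0$ and $0\le a_i-a_{l,i}\le2\theta_l$. The vector $v_l=(a_{l,i}^2-a_{l-1,i}^2)_{i\le N}$ satisfies $\|v_l\|_2\le8\theta_l|w|_A$. As $w$ varies, it takes at most $(2d)^{2\cdot4^l}$ values.

Let $l_*=\lceil\log_2N\rceil\le CL$. With probability at least $1-\exp(-t^2)$, we have $\|e\|_\infty\le Ct$ and $|v_l^\top e|\le Ct2^l\|v_l\|_2$ for all $l\le l_*$ and all values of $v_l$. On this event, for every $w$,
\[
 \Bigl|\sum_ie_ia_i^2\Bigr|\le\sum_{l=1}^{l_*}|v_l^\top e|+4N\theta_{l_*}\|e\|_\infty
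 \le CtL^{3/2}|w|_A+Ct\sqrt L.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rip}
Let $A$ be a sum of at most $n$ independent random positive semidefinite matrices $A_i$ with $\|(A_i)_{jj}^{1/2}\|_{\psi_1}\le\beta$. Then $\delta(A,\E A)\lesssim\beta$ with high probability.
\end{lemma}

\begin{proof}
Let $A'=\sum_iA_i'$ be an independent copy and let $p=L^2$. Since $|w|_{\E A}$ is the $L^2$ norm of $|w|_{A'}$, Minkowski's and Jensen's inequalities give $\|\delta(A,\E A)\|_p\le\|\delta(A,A')\|_p$.

Swap each pair $(A_i,A_i')$ according to an independent sign $e_i$. This preserves the joint law and the sum $A+A'$, and it replaces $A-A'$ by $\sum_ie_i(A_i-A_i')$. Condition on the matrices, let $\hat\beta^2$ be their largest diagonal entry, and apply Lemma~\ref{lem:chain} to the vector $(e,-e)$. For $s,s'\ge0$, the inequality $|s^2-s'^2|\le\kappa(s+s')+\kappa^2$ implies $|s-s'|\le2\kappa$. The swapped pair is therefore at distance at most $CtL^2\hat\beta$ with conditional probability at least $1-\exp(-t^2)$, for each $t\ge L$. Hence
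\[
 \|\delta(A,A')\|_p\le CL^3\|\hat\beta\|_p\le CL^3(2nd)^{1/p}p\beta\lesssim\beta .
\]
Markov's inequality finishes the proof.
\end{proof}

We record a truncation for later use. Let $\chi_i=\ind\{\|X_i\|_\infty\le bL^2\}$ and $\xi_i=n^{-1/2}(X_i\chi_i-\E X_i\chi_i)$. Under Assumption~\ref{ass:data}, $\Prob(\chi_i=0)\le2de^{-L^2}$. By Cauchy--Schwarz, each coordinate of $S_n-\sum_i\xi_i$ has $L^2$ norm at most $b$ times a negligible factor. Thus
\begin{equation}\label{eq:trunc}
 \|\xi_i\|_\infty\le\frac{2bL^2}{\sqrt n},\qquad
 \delta\Bigl(\Cov\sum_i\xi_i,\Sigma\Bigr)\le\frac b{\sqrt n},\qquad
 \Bigl\|S_n-\sum_i\xi_i\Bigr\|_\infty\le\frac b{\sqrt n},
\end{equation}
the last with high probability. By \eqref{eq:bern}, $\|S_n\|_\infty\lesssim\sigma+b/\sqrt n$ with high probability.

Let $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$. Its $\delta$-distance from $n^{-1}\sum_iX_iX_i^\top$ is at most $\|\bar X\|_\infty$. Lemma~\ref{lem:rip} therefore gives, with high probability,
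\begin{equation}\label{eq:dataevent}
 \max_i\|X_i-\bar X\|_\infty\le2bL^2,\qquad \delta(\hat\Sigma,\Sigma)\lesssim b/\sqrt n .
\end{equation}

\subsection{Smoothing, local counts and a divergence bound}

The first lemma uses Ilmanen's insertion principle; see \cite{Krystof2018} for its form in normed spaces.

\begin{lemma}[Symmetric smoothing]\label{lem:smooth}
Let $F\subset\R^d$ be nonempty and permutation invariant, let $f_0$ be the maximum-norm distance to $F$, and let $\epsilon>0$. There is a smooth symmetric function $f$ with
\[
 |f-f_0|\le2\epsilon L,\qquad\|\nabla f\|_1\le1,\qquad|v^\top\nabla^2f\,v|\le\|v\|_\infty^2/\epsilon\quad\text{for all }v.
\]
\end{lemma}

\begin{proof}
Lipschitz constants refer to the maximum norm. Write $D_vg(y)=g(y+v)+g(y-v)-2g(y)$. The function $\nu(y)=\epsilon\log\sum_j2\cosh(y_j/\epsilon)$ is $1$-Lipschitz. It satisfies $0\le\nu(y)-\|y\|_\infty\le\epsilon L$ and $D_v\nu\le\|v\|_\infty^2/\epsilon$. Put
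\[
 f_+(y)=\inf_z\{f_0(z)+\nu(y-z)\},\qquad f_-(y)=\sup_z\{f_0(z)-\nu(y-z)\}.
\]
These functions are symmetric and $1$-Lipschitz. They satisfy $f_0-\epsilon L\le f_-\le f_0\le f_+\le f_0+\epsilon L$ and $\pm D_vf_\pm\le\|v\|_\infty^2/\epsilon$.

Let $\mathcal G$ be the class of $1$-Lipschitz functions $g\le f_+$ with $D_vg\ge-\|v\|_\infty^2/\epsilon$ for all $v$. It contains $f_-$. Its pointwise supremum $g_*$ belongs to $\mathcal G$ and is symmetric. For fixed $v$, the function
\[
 \tfrac12\{g_*(\cdot+v)+g_*(\cdot-v)\}-\|v\|_\infty^2/(2\epsilon)
\]
also belongs to $\mathcal G$, by the bound on $D_vf_+$. It is therefore at most $g_*$. Hence $|D_vg_*|\le\|v\|_\infty^2/\epsilon$. Let $f$ be the convolution of $g_*$ with a smooth symmetric density supported in $\{\|y\|_\infty\le\epsilon\}$.
\end{proof}

\begin{lemma}[Local counts]\label{lem:counts}
Let $y=t+g$, where $g\sim N(0,I)$ is independent of $t$. Let $r=C_1/L$ for a constant $C_1\ge1$. With high probability, for all intervals $I_0\subset I_1$ with $|I_1|=r$,
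\[
 \#\{j:y_j\in I_0\}\ge c\,\frac{|I_0|}r\,\#\{j:y_j\in I_1\}-CL^2 .
\]
\end{lemma}

\begin{proof}
Condition on $t$, and note that $\|g\|_\infty\le L$ with high probability. The claim is trivial if $|I_0|<r/d$. Otherwise shrink $I_0$ and enlarge $I_1$ to intervals with endpoints on a grid of mesh $r/(4d)$. Their lengths change by a factor of at most two. Only indices with $\dist(t_j,I_1)\le L$ can contribute, so at most $e^{CL}$ pairs of grid intervals matter. For such an index, the density of $y_j$ varies by a bounded factor on $I_1$. Thus $\Prob(y_j\in I_0)\ge c(|I_0|/r)\Prob(y_j\in I_1)$. Finally, by Chernoff's bound, a sum $N$ of independent indicators satisfies
\begin{equation}\label{eq:chernoff}
 \tfrac12\E N-CL^2\le N\le2\E N+CL^2
\end{equation}
with high probability. Apply this to both counts.
\end{proof}

The third lemma is a finite-dimensional consequence of the formula of \cite{Ramer1974}.

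\begin{lemma}[Divergence-free fields]\label{lem:div}
Let $g\sim N(0,I)$. Let $F:\R^d\to\R^d$ be $C^1$ with $\tr\nabla F=0$, $\|F\|_2\le a$ and $\|\nabla F\|_\HS\le a$. Then $\Prob\{|g^\top F(g)|>2at\}\le4e^{-t}$ for all $t>0$.
\end{lemma}

\begin{proof}
Rescale so that $a=1/2$. Then $y\mapsto y-F(y)$ is a diffeomorphism, and a change of variables gives
\[
 \E\bigl[\det\{I-\nabla F(g)\}\exp\{g^\top F(g)-\|F(g)\|_2^2/2\}\bigr]=1 .
\]
Also $\log\det(I-\nabla F)=-\sum_{l\ge2}\tr\{(\nabla F)^l\}/l\ge-1/4$. Hence $\E\exp\{g^\top F(g)\}\le e^{3/8}<2$. Apply Markov's inequality to $F$ and to $-F$.
\end{proof}

\subsection{The comparison at one scale}

The following estimate is the main step. Its right-hand side involves the number $m$ of intervals occupied by the coordinates, and involves $d$ only through $L$.

\begin{proposition}\label{prop:scale}
Let $\Sigma$ be regular at scale $\sigma$ and let $Z\sim N(0,\Sigma)$. Let $\Delta$ be $\kappa$-small relative to $\Sigma$, with $\sigma e^{-L}\le\kappa\le\sigma$. Suppose that $m$ intervals of length $\sigma$ cover the coordinates of $x$. Let $\phi$ be smooth and symmetric, and suppose that a bounded measurable function $q$ and a number $\epsilon>0$ satisfy
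\[
 \|\nabla\phi\|_1\le q,\qquad|v^\top\nabla^2\phi\,v|\le q\|v\|_\infty^2/\epsilon\quad\text{for all }v.
\]
Then
\[
 |\E\langle\Delta,\nabla^2\phi(x+Z)\rangle|\lesssim\Bigl(\kappa\sqrt m+\frac{\kappa^2m}\epsilon\Bigr)\bar q,
 \qquad \bar q:=\E q(x+Z)+e^{-cL^2}\sup q .
\]
\end{proposition}

\begin{proof}
Rescale so that $\sigma=2\rho$ and hence $\Sigma\succeq4I$. Every integrand below is dominated by a variable whose $L^2$ norm is at most $e^{CL}(\kappa+\kappa^2/\epsilon)\sup q$. Negligible events and negligible changes of law therefore contribute only to the second term of $\bar q$.

The diagonal of $\Delta$ is handled directly. Gaussian integration by parts gives
\[
 \E\langle\diag\Delta,\nabla^2\phi(x+Z)\rangle=\E\{\nabla\phi(x+Z)^\top(\diag\Delta)\Sigma^{-1}Z\}.
\]
Here $|\Delta_{jj}|\le2\kappa\sigma$, and $\|\Sigma^{-1}Z\|_\infty\le L$ with high probability. So this term is $\lesssim\kappa\bar q$ in absolute value. It remains to treat $\Delta-\diag\Delta$.

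\medskip\noindent\emph{Step 1: exchangeable groups.}
Put $r=L^{-1}$, $s=L^{-2}$, $h=L^{-3}$ and $\eta=s/\sigma$. Write
\[
 x+Z=z+Y+sg'+sg'',\qquad z=x+Z_0+g,
\]
where $g,g',g''\sim N(0,I)$, $Y\sim N(0,\eta^2\Sigma)$ and $Z_0\sim N(0,(1-\eta^2)\Sigma-(1+2s^2)I)$ are independent.

Let $\varphi_s$ be the $N(0,s^2)$ density. By Poisson summation,
\[
 \theta_s(t):=h\sum_{a\in h\mathbb Z}\varphi_s(a-t)=1+2\sum_{l\ge1}e^{-2\pi^2l^2s^2/h^2}\cos(2\pi lt/h).
\]
Since $s/h=L$, the functions $\theta_s-1$, $\theta_s'$ and $\theta_{s/\sqrt2}-1$ are negligible. Put $p=h\varphi_s/\theta_s$. Then $\sum_{a\in h\mathbb Z}p(a-t)=1$, $|p'|\le C/s$, and $p\ge c/L$ on $[-s,s]$.

Given $(z,Y)$, draw independent $G_j\in h\mathbb Z$ with $\Prob(G_j=a\mid z,Y)=p(a-t_j)$, where $t_j=z_j+Y_j$. Set $y=G+sg''$. The conditional density of $y_j$ at $v$ is
\[
 \varphi_{\sqrt2s}(v-t_j)\,\frac{\theta_{s/\sqrt2}\{(v+t_j)/2\}}{\theta_s(t_j)}.
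\]
Hence, given $(z,Y)$, the laws of $y$ and $x+Z$ are at negligible total variation distance. This convolution property of discrete Gaussians is familiar from lattice sampling \citep{Peikert2010}. We may replace $x+Z$ by $y$ whenever convenient.

Define the groups $S_a=\{j:G_j=a\}$, and let $\Pi$ be the projection that averages a vector over each group. Given $(z,Y,G)$, the law of $y$ is invariant under every permutation that preserves the groups. Put
\[
 J_a=\{j:|z_j-a|\le2r\},\qquad V_a=\#\{j:|z_j-a|\le3r\}.
\]
At most $e^{CL}$ of the sets $J_a$ are nonempty. With high probability $\|Y\|_\infty\le r$ and $\|G-z-Y\|_\infty\le r$, so that $S_a\subset J_a$. Apply Lemma~\ref{lem:counts} to $z+Y$ and the intervals $[a-s,a+s]\subset[a-4r,a+4r]$. It shows that at least $cV_a/L-CL^2$ indices have $|t_j-a|\le s$. Each of them joins $S_a$ with probability at least $c/L$, so \eqref{eq:chernoff} gives $|S_a|\ge cV_a/L^2-CL^2$.

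Partition $\R$ into cells of length $r$, and let $m'$ be the number of cells that contain a coordinate of $z$. With high probability $\|z-x\|_\infty\le\sigma L$. Altogether, with high probability,
\begin{equation}\label{eq:good}
 m'\lesssim m,\qquad\text{and}\qquad S_a\subset J_a,\quad V_a\lesssim|S_a|\quad\text{whenever }S_a\ne\varnothing .
\end{equation}

\medskip\noindent\emph{Step 2: a Lyapunov decomposition.}
Condition on $z$. Let $n_j$ be the number of coordinates of $z$ in the cell of $z_j$. Put $\omega_j=1/(m'n_j)$ and $D=\diag(\omega_j)$. Then
\begin{equation}\label{eq:weights}
 \sum_j\omega_j=1,\qquad \omega_j^{-1}\le d^2,\qquad \omega_j^{-1}\le m'V_a\quad(j\in J_a).
\end{equation}
Set $\tilde\Sigma=D^{1/2}\Sigma D^{1/2}$, $\tilde\Delta=D^{1/2}\Delta D^{1/2}$ and $\Lambda=\tilde\Sigma^{1/2}+\kappa I$. Since $\tr\tilde\Sigma\le\sigma^2$, the spectrum of $\Lambda$ lies in $[\kappa,2\sigma]$. Since $\|D^{1/2}v\|_1\le\|v\|_2$, condition \eqref{eq:small} gives $|v^\top\tilde\Delta v|\le2\kappa\|v\|_2\|\Lambda v\|_2$. The symmetric matrix
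\[
 H=\int_0^\infty e^{-t\Lambda}\tilde\Delta e^{-t\Lambda}\,dt
\]
solves $H\Lambda+\Lambda H=\tilde\Delta$, and
\[
 \|H\|_\op\le2\kappa\int_0^\infty e^{-\kappa t}\min\{2\sigma,1/t\}\,dt\le C\kappa L .
\]
With $M=D^{-1/2}H\tilde\Sigma^{1/2}D^{-1/2}$ we obtain
\[
 \Delta=M+M^\top+2\kappa D^{-1/2}HD^{-1/2},\qquad
 M\Sigma^{-1}M^\top=D^{-1/2}H^2D^{-1/2}\preceq\|H\|_\op^2D^{-1}.
\]
By Cauchy--Schwarz, $M_{jj}^2\le(M\Sigma^{-1}M^\top)_{jj}\Sigma_{jj}\le\sigma^2\|H\|_\op^2/\omega_j$. As $\Sigma^{-1}\preceq I$, it follows that $(\diag M)\Sigma^{-1}(\diag M)\preceq\sigma^2\|H\|_\op^2D^{-1}$.

Let $M_0$ and $\Delta_0$ be $M$ and $2\kappa D^{-1/2}HD^{-1/2}$ with their diagonals set to zero. Then, for a deterministic number $\gamma\lesssim\kappa^2$,
\begin{equation}\label{eq:split}
 \Delta-\diag\Delta=M_0+M_0^\top+\Delta_0,\qquad
 \eta^{-2}M_0\Sigma^{-1}M_0^\top\preceq\gamma D^{-1},\qquad
 \pm\Delta_0\preceq\gamma D^{-1}.
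\end{equation}

\medskip\noindent\emph{Step 3: the velocity.}
Write $Y=Ag_0$ with $A=\eta\Sigma^{1/2}$ and $g_0\sim N(0,I)$. Put $B=M_0A^{-1}$ and $\zeta=Bg_0$. The rows $A_j$ and $B_j$ satisfy $\|A_j\|_2\le s$ and $B_j^\top A_j=(M_0)_{jj}=0$. Moreover $BB^\top\preceq\gamma D^{-1}$. Integration by parts in $Y$, given $z$, yields
\[
 \E\langle M_0+M_0^\top,\nabla^2\phi(x+Z)\rangle=2\E\{\zeta^\top\nabla\phi(x+Z)\}.
\]
Replace $x+Z$ by $y$ on the right. Symmetry gives $\nabla\phi(Py)=P\nabla\phi(y)$, and $\zeta$ is a function of $(z,Y)$. Averaging over the permutations that preserve the groups, we get
\[
 |\E\{\zeta^\top\nabla\phi(y)\}|=|\E\{(\Pi\zeta)^\top\nabla\phi(y)\}|\le\E\{\|\Pi\zeta\|_\infty q(y)\}.
\]
It suffices to show that $\|\Pi\zeta\|_\infty\lesssim\kappa\sqrt m$ with high probability.

Fix $z$ and $a$ with $J_a\ne\varnothing$. By \eqref{eq:weights}, the submatrix of $B$ with rows in $J_a$ has operator norm at most $(\gamma m'V_a)^{1/2}$. Put $p_j=p(a-z_j-A_j^\top g_0)$ and consider the field
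\[
 F(g_0)=\sum_{j\in J_a}p_jB_j .
\]
Its divergence vanishes because $B_j^\top A_j=0$. From $|J_a|\le V_a$, $0\le p\le1$ and $|p'|\,\|A_j\|_2\le C$, we get $\|F\|_2+\|\nabla F\|_\HS\le C(\gamma m')^{1/2}V_a$. Lemma~\ref{lem:div} gives, with high probability,
\[
 \Bigl|\sum_{j\in J_a}p_j\zeta_j\Bigr|=|g_0^\top F(g_0)|\le CL^2(\gamma m')^{1/2}V_a .
\]
Also $|\zeta_j|\le L(\gamma m'V_a)^{1/2}$ for $j\in J_a$ with high probability. Hoeffding's inequality, given $(z,Y)$, then yields with high probability
\[
 \Bigl|\sum_{j\in J_a}(\ind\{G_j=a\}-p_j)\zeta_j\Bigr|\le L^2(\gamma m')^{1/2}V_a .
\]
Add the two bounds, take a union over $a$, and divide by $|S_a|$. By \eqref{eq:good}, $\|\Pi\zeta\|_\infty\lesssim\kappa\sqrt m$.

\medskip\noindent\emph{Step 4: the remainder.}
By the same symmetry, $\E\langle\Delta_0,\nabla^2\phi(y)\rangle=\E\langle\bar\Delta_0,\nabla^2\phi(y)\rangle$. Here $\bar\Delta_0$ is the average of $P^\top\Delta_0P$ over the permutations that preserve the groups. Let $\ind_a$ be the indicator vector of $S_a$ and put $\beta_a=\ind_a^\top\Delta_0\ind_a/|S_a|^2$. Since $\Delta_0$ has zero diagonal, a comparison of entries gives
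\[
 \bar\Delta_0=\Pi\Delta_0\Pi+\sum_{a:|S_a|\ge2}\beta_a\,\frac{\ind_a\ind_a^\top-|S_a|\diag(\ind_a)}{|S_a|-1}.
\]
Write $\Delta_0=\Delta_+-\Delta_-$ with $\Delta_\pm=(\gamma D^{-1}\pm\Delta_0)/2$, so that $0\preceq\Delta_\pm\preceq\gamma D^{-1}$. On the event \eqref{eq:good}, both $|\beta_a|$ and the diagonal entries of $\Pi\Delta_\pm\Pi$ on $S_a$ are at most $\gamma m'V_a/|S_a|\lesssim\kappa^2m$. Separating the groups by the sign of $\beta_a$, we see that $\bar\Delta_0$ is a difference of two positive semidefinite matrices with diagonal entries $\lesssim\kappa^2m$.

For any positive semidefinite $Q$, taking $v\sim N(0,Q)$ gives the pointwise bound
\[
 |\langle Q,\nabla^2\phi\rangle|\le\frac q\epsilon\,\E\|v\|_\infty^2\le\frac{CLq}\epsilon\max_jQ_{jj}.
\]
The remainder is therefore $\lesssim(\kappa^2m/\epsilon)\bar q$. Together with \eqref{eq:split} and Step~3, this proves the proposition.
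\end{proof}

\subsection{Interpolation and the coupling}

Call a random symmetric matrix $T$ a kernel for $W$ if $\E\{W^\top\nabla f(W)\}=\E\langle T,\nabla^2f(W)\rangle$ for all smooth $f$ with bounded second derivatives. In the next proof the threshold of the test function moves along the interpolation. Moving thresholds have been used for maxima in arXiv:2612.47154.

\begin{proposition}\label{prop:transport}
Let $\Sigma$ be regular at scale $\sigma$, let $Z\sim N(0,\Sigma)$ and let $\kappa\ge\sigma e^{-L}$. Let $W$ be square integrable with a kernel $T$ such that $\E\|T\|_{\max}^2\le e^{CL}(\sigma+\kappa)^4$. Suppose that, with high probability, $T-\Sigma$ is $\kappa$-small relative to $\Sigma$ and $\|W\|_\infty\lesssim\sigma+\kappa$. If $R$ intervals of length $\sigma$ cover the coordinates of $\mu$, then $\mu+W$ and $\mu+Z$ couple within $\varepsilon\lesssim\kappa\sqrt R$.
\end{proposition}

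\begin{proof}
If $\kappa>\sigma$, the independent coupling suffices. Assume $\kappa\le\sigma$ and put $\epsilon=\kappa\sqrt R$. Let $F$ be nonempty, closed and permutation invariant, and take $f$ from Lemma~\ref{lem:smooth}. With $\Psi(t)=(1+e^{-t})^{-1}$ and a factor $\ell\lesssim1$ to be chosen, define for $0\le u\le1$
\[
 t_u=3\epsilon L^2+\ell\epsilon u^{1/4},\qquad
 \phi_u=\Psi\Bigl(\frac{t_u-f}\epsilon\Bigr),\qquad
 q_u=\frac1\epsilon\Psi'\Bigl(\frac{t_u-f}\epsilon\Bigr).
\]
Since $|\Psi''|\le\Psi'$, the function $\phi_u$ satisfies the conditions of Proposition~\ref{prop:scale} with $q=2q_u\le1/\epsilon$.

Take $Z$ independent of $(W,T)$ and put $y_u=\mu+\sqrt{1-u}\,W+\sqrt u\,Z$. The Stein identities for $W$ and $Z$ give, for $0<u<1$,
\[
 \frac d{du}\E\phi_u(y_u)=\frac{\ell\epsilon}4u^{-3/4}\,\E q_u(y_u)-\frac12\E\langle T-\Sigma,\nabla^2\phi_u(y_u)\rangle .
\]
Condition on a value of $(W,T)$ in the high-probability event. The matrix $u\Sigma$ is regular at scale $\sqrt u\sigma$, and $u(T-\Sigma)$ is $\sqrt u\kappa$-small relative to it. The coordinates of $\mu+\sqrt{1-u}\,W$ are covered by $m\lesssim Ru^{-1/2}$ intervals of length $\sqrt u\sigma$. After division by $u$, the prefactor in Proposition~\ref{prop:scale} is
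\[
 u^{-1}\Bigl(\sqrt u\,\kappa\sqrt m+\frac{u\kappa^2m}\epsilon\Bigr)\lesssim\epsilon u^{-3/4}.
\]
On the complementary event, the integrand is at most $d^2\|T-\Sigma\|_{\max}/\epsilon^2$. Its contribution is negligible by Cauchy--Schwarz. Therefore
\[
 |\E\langle T-\Sigma,\nabla^2\phi_u(y_u)\rangle|\lesssim u^{-3/4}\{\epsilon\,\E q_u(y_u)+e^{-cL^2}\},
\]
with an implied factor that does not depend on $\ell$. Choose $\ell$ to be twice this factor. The derivative is then at least $-Ce^{-cL^2}u^{-3/4}$, which is integrable. Hence $\E\phi_0(\mu+W)\le\E\phi_1(\mu+Z)+Ce^{-cL^2}$.

On $F$ we have $\phi_0\ge1-e^{-L^2}$. At distance more than $\varepsilon:=t_1+3\epsilon L^2$ from $F$ we have $\phi_1\le e^{-L^2}$. Thus
\[
 \Prob(\mu+W\in F)\le\Prob\{\dist(\mu+Z,F)\le\varepsilon\}+Ce^{-cL^2}.
\]
The theorem of \cite{Strassen1965} states that such an inequality for all closed sets in a Polish space yields a coupling at distance at most $\varepsilon$, outside an event whose probability is at most the additive term. Apply it to the two sorted vectors.
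\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T^\pm=n^{-1}\sum_i\tau_i^\pm$. By independence, $T=T^+-T^-$ is a kernel for $S_n$. Quadratic test functions give $\E T=\Sigma$, so $\E T^\pm\preceq(1+b_\tau L)\Sigma$. Lemma~\ref{lem:rip} gives $\delta(T^\pm,\E T^\pm)\lesssim b/\sqrt n$ with high probability. By the facts following \eqref{eq:small}, $T-\Sigma$ is then $\kappa$-small relative to $\Sigma$ for some $\kappa\lesssim b/\sqrt n$.

We may take $\kappa\ge2\rho b/\sqrt n\ge\sigma e^{-L}$. Also $\E\|T\|_{\max}^2\le Cdb^4\le Cdn^2\kappa^4$, and the bound on $\|S_n\|_\infty$ was noted after \eqref{eq:trunc}. Proposition~\ref{prop:transport} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Fix data satisfying \eqref{eq:dataevent}, and set $\tau^w=1$ for Gaussian multipliers. Under $\Prob^*$, the matrix
\[
 T=\frac1n\sum_i\tau^w(w_i)(X_i-\bar X)(X_i-\bar X)^\top
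\]
is a kernel for $S_n^*$ with mean $\hat\Sigma$, and $\|T\|_{\max}\lesssim b^2$. By Lemma~\ref{lem:rip} and the triangle inequality, $\delta(T,\Sigma)\lesssim b/\sqrt n$ with high conditional probability. The multipliers are sub-Gaussian, so with high conditional probability $\|S_n^*\|_\infty\le CL\max_j\hat\Sigma_{jj}^{1/2}\lesssim\sigma+b/\sqrt n$. Apply Proposition~\ref{prop:transport} as above.
\end{proof}

\subsection{Bands and coverage}

\begin{lemma}\label{lem:anti}
Let $\Sigma$ be regular at scale $\sigma$. If membership in a Borel set $E$ depends only on the top $K$ order statistics, then $|\Prob(Z+\theta\ind\in E)-\Prob(Z\in E)|\lesssim|\theta|\sqrt K/\sigma$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=\rho$. Write $y=Z+\theta\ind=t+g$ with $g\sim N(0,I)$ independent of $t$, and condition on $t$. The derivative in $\theta$ is $\E\{\ind_E(y)\sum_jg_j\}$. If $d\le2K+CL^2$, it is at most $\sqrt d$ in absolute value.

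Otherwise choose $t_0$ so that $p_j=\Prob(y_j>t_0)$ satisfies $\sum_jp_j=2K+CL^2$. By \eqref{eq:chernoff}, with high probability at least $K$ coordinates exceed $t_0$. In that case $\ind_E(y)=\ind_E(y\vee t_0)$. Up to a negligible error, the derivative is thus $\E\{\ind_E(y\vee t_0)\sum_js_j\}$, where $s_j=\E(g_j\mid y_j\vee t_0)$. The $s_j$ are independent and centered. If $p_j\ge1/2$, then $\E s_j^2\le1\le2p_j$. If $p_j<1/2$, then Cauchy--Schwarz gives
\[
 \E s_j^2\le2\E(g_j^2\ind\{y_j>t_0\})\le2L^2p_j+Ce^{-cL^2}.
\]
Hence the derivative is $\lesssim\sqrt K$ in absolute value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bands}]
A band is the intersection of a set defined by upper constraints and a set defined by lower constraints. Moving all endpoints of either set by $\varepsilon$ translates it by $\varepsilon\ind$. By Lemma~\ref{lem:anti}, widening or narrowing a band by $\varepsilon$ changes its Gaussian probability by $\lesssim\varepsilon\sqrt K/\sigma$. Theorems~\ref{thm:main} and~\ref{thm:boot} now give the first two assertions.

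Let $\varrho$ be their common bound. Each set $\{\psi\le t\}$ belongs to $\mathcal B_K$, and $\psi(Z)$ has no atoms. With high probability, $\hat c_{1-\alpha}$ lies between the quantiles of $\psi(Z)$ at levels $1-\alpha-2\varrho$ and $1-\alpha+2\varrho$. Levels outside $(0,1)$ give infinite quantiles. Apply the first assertion at these two deterministic thresholds.
\end{proof}

\section{Proofs for sums without Stein kernels}\label{app:B}

We replace the summands block by block, using the Gaussian part already built to smooth the next block. Related uses of an accumulating Gaussian component appear in \cite{Zhai2018} and \cite{Bonis2020}. The smoothed block has a good kernel only in moderate dimension, so we first pass to a stratified sample of the coordinates.

\subsection{A kernel for a smoothed block}

\begin{lemma}\label{lem:buffer}
In dimension $d'\le d$, let $U$ be a sum of at most $n$ independent centered vectors $\xi_i$ with $\|\xi_i\|_\infty\le\kappa$. Let $Y\sim N(0,\Gamma)$ be independent of them, where $\Gamma\succeq\lambda^2I$ and $\delta(\Cov U,\Gamma)\le\kappa$. There is a factor $\ell\lesssim1$ with the following property. If $\ell\kappa\sqrt{d'}\le\lambda$, then $U+Y$ has a kernel $T$ with $\E\|T-\Gamma\|_{\max}^2\le3n^2\kappa^4$. With high probability, $T-2\Gamma$ is $\kappa'$-small relative to $2\Gamma$, where $\kappa\le\kappa'\lesssim\kappa$.
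\end{lemma}

\begin{proof}
Put $W=U+Y$, $\gamma_i=\xi_i^\top\Gamma^{-1}Y$, $v_i=\xi_i^\top\Gamma^{-1}\xi_i$ and $e_i=\int_0^1\exp(-t\gamma_i-t^2v_i/2)\,dt$. The vector $\xi_i$ is centered and independent of $W-\xi_i$. A translation of the Gaussian vector $Y$ therefore gives
\[
 \E\{\xi_i^\top\nabla f(W)\}=\E\int_0^1\xi_i^\top\nabla^2f(W-t\xi_i)\xi_i\,dt
 =\E\{e_i\,\xi_i^\top\nabla^2f(W)\xi_i\}.
\]
So $T=\Gamma+\sum_ie_i\xi_i\xi_i^\top$ is a kernel.

Let $A=\sum_i\xi_i\xi_i^\top$. By Lemma~\ref{lem:rip}, choose $\ell\ge L$ so that $\delta(A,\Gamma)\le\ell\kappa$ with high probability. Then $v_i\le d'\kappa^2/\lambda^2\le L^{-2}$. Given the $\xi_i$, the variable $e_i$ has mean one and second moment at most $\exp(v_i)\le3$. This proves the moment bound.

Condition on values of the $\xi_i$ with $\delta(A,\Gamma)\le\ell\kappa$. Then $|w|_A\le|w|_\Gamma+\ell\kappa\sqrt{d'}\|w\|_2\le2|w|_\Gamma$, so $A\preceq4\Gamma$. The Gaussian vector $(\gamma_i)$ therefore has covariance matrix of operator norm at most $4$. Define $\bar e_i$ like $e_i$, with $\gamma_i$ clipped to $[-1,1]$. Since $v_i\le L^{-2}$, all $\bar e_i$ equal $e_i$ with high probability, and $\E\bar e_i-1$ is negligible.

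Each $\bar e_i$ is a $3$-Lipschitz function of $\gamma_i$. By Gaussian concentration, the vector with entries $(\bar e_i-\E\bar e_i)/6$ satisfies the hypothesis of Lemma~\ref{lem:chain}. Hence, with high probability, $\sum_i(e_i-1)\xi_i\xi_i^\top$ is $CL^3\kappa$-small relative to $\Gamma$. Adding $A-\Gamma$ gives the assertion.
\end{proof}

\subsection{Replacing one block}

\begin{lemma}\label{lem:block}
Let $\Sigma$ be regular at scale $\sigma$, let $\kappa\ge\sigma e^{-L}$ and put $\eta=1/(\rho L^2)$. Let $U$ be a sum of at most $n$ independent centered vectors bounded by $\kappa$ in maximum norm, with $\delta(\Cov U,\eta^2\Sigma)\le\kappa$. Let $Z\sim N(0,\Sigma)$ be independent of $U$. If $m$ intervals of length $\sigma$ cover $\{x_{[k]}:k\in\K\}$, then $x+Z+U$ and $x+\sqrt{1+\eta^2}\,Z$ couple on $\K$ within $\varepsilon\lesssim\min\{\kappa\sqrt m,\sigma+\kappa\}$.
\end{lemma}

\begin{proof}
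The bound $\sigma+\kappa$ follows from \eqref{eq:bern}. Rescale so that $\sigma=2\rho$. Because of that bound, we may assume $\kappa\sqrt m\le1/\ell_0$ for any prescribed factor $\ell_0\lesssim1$. In particular we assume $\kappa\le L^{-3}$.

Put $\Gamma=\eta^2\Sigma\succeq4\eta^2I$. Write the two vectors as
\[
 y=z+Y+U,\qquad y'=z+Y',\qquad z=x+Z_0+g,
\]
where $g\sim N(0,I)$, $Z_0\sim N(0,(1-\eta^2)\Sigma-I)$, $Y\sim N(0,\Gamma)$ and $Y'\sim N(0,2\Gamma)$. The terms in each sum are independent. By \eqref{eq:bern}, there is $r=C/L$ such that, with high probability,
\[
 \|y-z\|_\infty\le r,\qquad\|y'-z\|_\infty\le r,\qquad\|z-x\|_\infty\le\sigma L .
\]

Partition $\R$ into cells of length $r$. Call a cell relevant if it meets $I_k=[z_{[k]}-4r,z_{[k]}+4r]$ for some $k\in\K$. With high probability the number $m'$ of relevant cells satisfies $m'\lesssim m$; we condition on such a $z$. With $\ell$ from Lemma~\ref{lem:buffer}, put $V=\lfloor4\eta^2/(\ell^2\kappa^2m')\rfloor$. For large $\ell_0$ we have $V\ge1$ and $V^{-1/2}\lesssim\kappa\sqrt m$.

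For each occupied relevant cell, let $J$ be the set of indices $j$ with $z_j$ in that cell. If $|J|>V$, we thin the cell by drawing a uniform subset $J'\subset J$ of size $V$. Otherwise we put $J'=J$. Let $\mathcal S$ be the union of the sets $J'$, so that $|\mathcal S|\le m'V$.

Condition on $(z,\mathcal S)$. Lemma~\ref{lem:buffer} applies to the subvector $(U+Y)_{\mathcal S}$, and $2\Gamma_{\mathcal S\mathcal S}$ is regular at scale $\sqrt2\eta\sigma$. Apply Proposition~\ref{prop:transport} with mean vector $z_{\mathcal S}$, after translating the cells so that they are more than $2r$ apart. The covering number is $\lesssim m$, and points from different cells cannot interleave. We obtain a coupling in which, within each $J'$, the sorted values of $y$ and $y'$ differ by at most $\varepsilon_1\lesssim\kappa\sqrt m$ with high probability. Complete $y$ and $y'$ using their conditional laws. Then $(z,\mathcal S,y)$ and $(z,\mathcal S,y')$ retain their original laws.

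It remains to pass from the sample to all coordinates. Given $z$, the sample is independent of $y$, and likewise of $y'$. Use Hoeffding's inequality for sampling without replacement and a union bound over at most $d+1$ exceedance sets per cell. With high probability, for every $J$ and $t$,
\[
 \Bigl|\frac{|J|}{|J'|}\#\{j\in J':y_j>t\}-\#\{j\in J:y_j>t\}\Bigr|\le\frac{L|J|}{\sqrt V},
\]
and the same holds for $y'$.

Fix $k\in\K$. Let $M$ be the total size of the thinned cells that meet $I_k$. Write $N(t)=\#\{j:y_j>t\}$ and $N'(t)=\#\{j:y'_j>t\}$. For thresholds within $2r$ of $z_{[k]}$, a cell that does not meet $I_k$ contributes the same constant to $N$ and to $N'$. Cells that are not thinned have no sampling error. Hence
\begin{equation}\label{eq:counts}
 N(t+\varepsilon_1)\le N'(t)+2LM/\sqrt V
\end{equation}
whenever $t$ and $t+\varepsilon_1$ are within $2r$ of $z_{[k]}$.

Put $\varepsilon_2=C'L^2r/\sqrt V\lesssim\kappa\sqrt m$ with $C'$ large. For large $\ell_0$ we have $\varepsilon_1+\varepsilon_2\le r$. The $M$ coordinates just counted satisfy $|y'_j-y'_{[k]}|\le7r$. If $M>0$, then $M>V$. Lemma~\ref{lem:counts} then shows that $(y'_{[k]},y'_{[k]}+\varepsilon_2]$ contains at least
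\[
 cC'L^2M/\sqrt V-CL^2\ge2LM/\sqrt V
\]
coordinates of $y'$. If $M=0$, the lower bound $2LM/\sqrt V$ is trivial. Taking $t=y'_{[k]}+\varepsilon_2$ in \eqref{eq:counts} gives $N(t+\varepsilon_1)\le N'(y'_{[k]})\le k-1$. Therefore $y_{[k]}\le y'_{[k]}+\varepsilon_1+\varepsilon_2$. Lemma~\ref{lem:counts} also applies to $y$, so the reverse inequality follows in the same way. The events used do not depend on $k$.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:trunc} for the data and \eqref{eq:dataevent} for the bootstraps, it suffices to consider $W=\sum_{i\le n}\xi_i$ with independent centered summands such that
\[
 \|\xi_i\|_\infty\le\kappa,\qquad\delta(\Cov W,\Sigma)\le\kappa,\qquad\sigma e^{-L}\le\kappa\lesssim b/\sqrt n .
\]
If $\kappa>\sigma$, the independent coupling suffices by \eqref{eq:bern}. Assume $\kappa\le\sigma$.

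Let $\eta=1/(\rho L^2)$ and $u_l=(1+\eta^2)^{l-l_*}$ for $0\le l\le l_*$. Here $l_*\lesssim1$ is the least integer with $u_0\le e^{-2L}$. Put $p_0=u_0$ and $p_l=u_l-u_{l-1}=\eta^2u_{l-1}$. Assign each index $i$ independently to block $l$ with probability $p_l$. Apply Lemma~\ref{lem:rip} to the matrices $\Cov(\xi_i)$ multiplied by the assignment indicators. It shows that for some assignment, which we fix, the block sums $U_l$ satisfy $\delta(\Cov U_l,p_l\Sigma)\lesssim\kappa$ for all $l$.

Define $y_l=\mu+\sqrt{u_l}\,Z+\sum_{l'>l}U_{l'}$, so that $y_{l_*}=\mu+Z$. By \eqref{eq:bern}, $\|\mu+W-y_0\|_\infty\lesssim\kappa$ with high probability. To compare $y_{l-1}$ with $y_l$, put $u=u_{l-1}$ and condition on $x=\mu+\sum_{l'>l}U_{l'}$. With high probability $\|x-\mu\|_\infty\lesssim\sigma$. Lemma~\ref{lem:block} then applies to $u\Sigma$, with $m\lesssim\min\{|\K|,Ru^{-1/2}\}$. The step therefore costs
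\[
 \lesssim\min\bigl\{\kappa\sqrt{|\K|},\ \kappa\sqrt R\,u^{-1/4},\ \sigma u^{1/2}+\kappa\bigr\}.
\]
Moreover $\min\{\kappa\sqrt Ru^{-1/4},\sigma u^{1/2}\}\le(\kappa^2\sigma R)^{1/3}$, by taking the geometric mean with weights $2/3$ and $1/3$. Gluing these $l_*+1\lesssim1$ couplings proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Use Theorem~\ref{thm:general} with $\K=\{k\}$, together with Theorem~\ref{thm:boot} for Gaussian multipliers. Lemma~\ref{lem:anti} with $K=k$ turns the couplings into Kolmogorov bounds. The coverage bound follows as in the proof of Corollary~\ref{cor:bands}.
\end{proof}

\section{Proofs for the examples}\label{app:C}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
(i) The function $d^{-1}\sum_j\sin y_j$ is bounded by one and is $1$-Lipschitz for $\sd$. Its mean at $Z$ is zero. Its mean at $S_n$ is
\[
 (1+1/n)^{-n/2}\sin\bigl(n\arctan n^{-1/2}-\sqrt n\bigr)\sim-\frac{e^{-1/2}}{3\sqrt n}.
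\]

(ii) The one-dimensional Edgeworth expansion gives $p_n:=\Prob(S_{n,1}>0)\le1/2-c/\sqrt n$. The function $G(p)=\Prob\{\mathrm{Bin}(2k-1,p)\le k-1\}$ is decreasing. For $|p-1/2|\le1/(4\sqrt k)$,
\[
 -G'(p)=(2k-1)\binom{2k-2}{k-1}\{p(1-p)\}^{k-1}\ge c\sqrt k .
\]
The two probabilities in the statement are $G(p_n)$ and $G(1/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:had}]
Let $a$ be as in (ii). Consider the subspaces spanned by $a$ and at most $d/50$ Hadamard rows. There are at most $(50e)^{d/50}\le e^{0.1d}$ of them, and each has codimension at least $0.95d$ for large $d$. The inequality $\Prob(\chi^2_\nu\le t\nu)\le(te^{1-t})^{\nu/2}$ with $t=0.27$ shows that $Z$ is within Euclidean distance $\sigma\sqrt d/2$ of a given one with probability at most $e^{-0.27d}$. With probability $1-o(1)$, therefore, $Z$ is at maximum-norm distance at least $\sigma/2$ from all of them.

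With probability $1-o(1)$ we also have $\sum_i\theta_i\le d/50$. Then $S_n$ lies in one of these subspaces. Its coordinates are conditionally Gaussian with variances at most $2\sigma^2$. Under any coupling, with probability $1-o(1)$ as $d\to\infty$,
\begin{equation}\label{eq:far}
 \inf_{t\in\R}\|S_n+ta-Z\|_\infty\ge\sigma/2,\qquad
 \|S_n\|_\infty\vee\|Z\|_\infty<4\sigma\sqrt{\log d}.
\end{equation}

(i) On \eqref{eq:far}, both $\mu+S_n$ and $\mu+Z$ have increasing coordinates. Their sorted distance is thus $\|S_n-Z\|_\infty\ge\sigma/2$.

(ii) Extend the coupling so that $S_n'=S_n+Ga$ and $Z'=Z+G'a$, with $G$ and $G'$ standard normal. On \eqref{eq:far}, the maximum norms of $S_n$ and $Z$ are less than $1/(8d)$. Suppose also that $G\ge1$ and $\sd(S_n',Z')<\sigma/2$. Then all coordinates of $Z'$ exceed $3/4$, so $G'>1/4$. Both $S_n'$ and $Z'$ then have increasing coordinates. Hence $\sd(S_n',Z')=\|S_n+(G-G')a-Z\|_\infty\ge\sigma/2$, a contradiction. It follows that
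\[
 \Prob\{\sd(S_n',Z')\ge\sigma/2\}\ge\Prob(G\ge1)-o(1)\ge1/10 .
\]
Finally $d\asymp(n/\log n)^{1/3}$, so $\sigma\asymp n^{-1/3}(\log n)^{-1/6}$.
\end{proof}

\end{document}
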